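# Distributionally Robust Bayesian Optimization without Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust Bayesian optimization seeks decisions that are good under every context distribution in an uncertainty set, while the data come from just one of them, chosen by the environment. Known regret bounds are linear in the horizon $T$ unless the set shrinks, a simulator is available, or the data cover all contexts. We give a necessary and sufficient condition for sublinear robust regret, and show that it is much weaker than coverage. For the squared exponential kernel and $\chi^2$-balls around changing log-concave references on a bounded domain, the minimax robust regret is $T^{5/6+o(1)}$, although the environment may hide a constant fraction of the contexts forever. The upper bound does not depend on the context dimension. The same rate holds for MMD balls with any finite cap on the density ratio, and is attained there in polynomial time. Without the cap, the regret is linear. For Matérn kernels a linear term remains, but for isotropic references it decays faster than every power of the dimension.

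## 1 Introduction

Bayesian optimization (BO) looks for the maximizer of an unknown function with few noisy experiments, using a kernel model to decide where to evaluate next. Often the outcome also depends on a context that the experimenter does not control, such as weather or demand, and whose distribution is known only roughly. Kirschner et al. (2020) formalized this as *distributionally robust Bayesian optimization* (DRBO). The learner receives an uncertainty set of context distributions, and each decision is scored under the worst of them.

The difficulty is that the learner is scored under one distribution and receives data from another. The environment may never show the contexts that determine the worst case. Accordingly, the regret bound of Kirschner et al. contains a term proportional to the horizon times the radius of the set. They removed this term for shrinking radii and for learners who can choose the context. They suggested that it is otherwise unavoidable unless the data cover the context space, and left the precise condition open.

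| Uncertainty set of fixed radius | Minimax robust regret |
|---|---|
| $\chi^2$, Rényi of any order $>1$, CVaR, capped MMD | $T^{5/6+o(1)}$ |
| Kullback–Leibler (KL) | $T\exp(-\Theta(\sqrt{\log T\log\log T}))$ |
| MMD, Wasserstein | $\Theta(T)$ |

*Table 1: Rates for the squared exponential context kernel and log-concave references on a bounded domain. The environment may sample from any member of the set.*

In this paper, we identify the condition, and it is not coverage. What matters is whether a function in the model can be nearly invisible under one allowed distribution and significant under another. In several standard settings this is impossible even when large regions are never sampled. Table 1 shows the resulting rates.

### 1.1 Related Work

After Kirschner et al. (2020), cheaper treatments of the inner problem and other uncertainty sets were developed by Tay et al. (2022), Husain et al. (2023) and Micheli et al. (2025). At a fixed radius, their bounds keep a linear term. Ramazyan and Derkach (2026) state a bound without the radius, but for the expected reward under a fixed true distribution. Sublinear bounds for robust objectives are known with a simulator (Bogunovic et al., 2018; Nguyen et al., 2020). Guarantees without one have been obtained for finitely many contexts that all have positive probability (Inatsu et al., 2022). Unobserved support is also a known barrier in robust reinforcement learning (Lu et al., 2024).

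Kernel regression under covariate shift is usually studied under moment conditions on the target-to-source density ratio (Ma et al., 2023), which need not exist here. Kalavasis et al. (2024) showed that anti-concentration of polynomials under log-concave measures gives transfer without such conditions; see also Wei et al. (2026). We build on this idea and on the dilation inequality of Nazarov et al. (2003). Stable extrapolation of analytic functions is a classical subject (e.g., Demanet and Townsend, 2019), as is the use of a modulus of continuity to describe minimax risk (Donoho, 1994).

Our action rule is the log-determinant barrier of Foster et al. (2020), which extends the reduction from bandits to regression of Abe and Long (1999) and Foster and Rakhlin (2020). Our estimator runs online gradient descent (Zinkevich, 2003) on the standard semidefinite lift of the unknown function. It is motivated by the trace-constrained prior covariances that describe minimax risk for i.i.d. designs (Pathak et al., 2024). We are not aware of earlier work with this update or its guarantee.

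**Contributions.** We characterize when sublinear robust regret is possible (Theorem 2). Our main result determines the minimax exponent for the squared exponential kernel, uniformly in the context dimension (Theorem 3). We then treat rough kernels in high dimension (Theorem 6), and uncapped MMD balls when the contexts have a bounded density (Theorem 7).

## 2 Problem Statement

Let $\mathcal X$ be a finite set of at least two actions and $\mathcal C\subset\mathbb R^d$ a closed convex set of contexts. The reward $f:\mathcal X\times\mathcal C\to\mathbb R$ is unknown. We use the general protocol of Kirschner et al. (2020). For $t=1,\dots,T$:

1. The environment announces a reference distribution $P_t$ and an uncertainty set $\mathcal U_t$.
2. The learner picks $x_t\in\mathcal X$, possibly at random.
3. The environment, knowing $f$, the past and $x_t$, secretly picks $P_t^*\in\mathcal U_t$.
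4. The learner sees $c_t\sim P_t^*$ and $y_t=f(x_t,c_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

**Optimization objective.** The robust value and the robust regret are
$$V_t(x)=\inf_{Q\in\mathcal U_t}\mathbb E_{Q}[f(x,c)],\qquad R_T=\mathbb E\sum_{t=1}^T\Big(\max_x V_t(x)-V_t(x_t)\Big).$$
An *environment class* $\mathcal E$ is a known set of allowed triples $(P_t,\mathcal U_t,P_t^*)$. The minimax regret $R_T^*$ is the infimum over learners of the worst regret over rewards and over environments that respect $\mathcal E$.

**RKHS model.** We assume $\|f\|\le1$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H=\mathcal H_X\otimes\mathcal H_C$ of a product kernel $k_Xk_C$. Both factors equal one on the diagonal, and $k_X$ is strictly positive definite. The feature map is $z(x,c)=\phi_X(x)\otimes\phi_C(c)$.

Let $\gamma_T$ be the maximum of $\log\det(I+K)$ over $T\times T$ Gram matrices $K$ of the product kernel, and let $\gamma_T^X$ be the same quantity for $k_X$. The actions enter our bounds through
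$$D=\min\{|\mathcal X|,\,2\gamma_T^X\}\ge1 .$$
For a squared exponential (SE) action kernel in fixed dimension, $D$ is polylogarithmic in $T$.

In the *SE model*, $\mathcal C$ has diameter one and $k_C(c,c')=\exp(-|c-c'|^2/2\ell^2)$. Thus $\ell$ is the lengthscale relative to the diameter, and dimension-free statements keep this ratio fixed.

**Uncertainty sets.** Fix $\rho,\epsilon>0$. The $\chi^2$-ball around $P$ is $\{Q:\mathbb E_P(dQ/dP)^2\le1+\rho\}$. Replacing the exponent 2 by $q>1$ gives the Rényi ball of order $q$.

For a continuous kernel $k_M\le1$ with feature map $\phi_M$, the maximum mean discrepancy is $\mathrm{MMD}(Q,P)=\|\mathbb E_Q\phi_M-\mathbb E_P\phi_M\|$. The *capped MMD ball* is
$$\{Q:\ \mathrm{MMD}(Q,P)\le\epsilon,\ \ dQ/dP\le1+\rho\}.$$
It lies inside the $\chi^2$-ball, and for $\epsilon\ge2$ it is the set that defines the conditional value-at-risk (CVaR). None of these sets bounds $dQ/dP$ from below, so none guarantees coverage.

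A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Examples are point masses, uniform distributions on convex bodies, and Gaussians truncated to convex sets.

## 3 DRBO without Coverage

We first give an algorithm and a characterization for arbitrary environment classes. We then specialize to log-concave references, to high dimensions, and to environments with bounded densities.

### 3.1 General DRBO

Confidence bounds from kernel ridge regression involve $\gamma_T$, which can be linear in $T$ when $d$ is large. We instead estimate the operator $Z^*=(1,f)\otimes(1,f)$ on $\mathbb R\oplus\mathcal H$.

Let $\mathcal Z$ be the set of positive semidefinite operators with top-left entry one and trace at most two. It contains $Z^*$, and it is convex and closed in the Hilbert–Schmidt norm. By the Schur complement, its elements are
$$Z=\begin{pmatrix}1&\hat f^{\top}\\ \hat f&\hat f\otimes\hat f+\Omega\end{pmatrix},\qquad \Omega\succeq0,\quad \|\hat f\|^2+\operatorname{tr}\Omega\le1. \tag{1}$$
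We read $\hat f$ as an estimate and $\Omega$ as its covariance. Each update uses the observation, together with an unlabeled *probe* context at which we want to predict well.

> **Algorithm 1: Lifted DRBO.** The parameters are $\tau,\kappa>0$. Let $Z_1$ have $\hat f_1=0$ and $\Omega_1=0$. For $t=1,\dots,T$:
>
> 1. Read $\hat f_t,\Omega_t$ from $Z_t$ by (1). Compute $\hat V_t(x)\approx\inf_{Q\in\mathcal U_t}\mathbb E_Q[\hat f_t(x,c)]$, with expected maximal error at most $T^{-1/2}$.
> 2. With $\Sigma_p=\sum_xp(x)\,\phi_X(x)\otimes\phi_X(x)$, draw $x_t$ from the distribution
> $$p_t=\arg\max_p\ \langle p,\hat V_t\rangle+\tau\log\det(\Sigma_p+I/T).$$
> 3. Observe $c_t,y_t$ and choose a probe $c_t'$. Put $z_t=z(x_t,c_t)$ and $z_t'=z(x_t,c_t')$.
> 4. Form $v_t=(y_t,-z_t)$, $\ v_t'=(\langle\hat f_t,z_t'\rangle,-z_t')$ and $w_t=(\langle\hat f_t,\Omega_tz_t\rangle,-\Omega_tz_t)$.
> 5. Let $Z_{t+1}$ be the projection of $Z_t-G_t$ onto $\mathcal Z$, where
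> $$G_t=\tfrac1{24}(w_t\otimes v_t+v_t\otimes w_t)-\kappa\,v_t'\otimes v_t'.$$

Write $h_t=\hat f_t-f$. The next lemma bounds the error at the probes by a quantity that no longer involves $f$.

**Lemma 1.** *For any adaptive actions, contexts and probes that are independent of the current noise,*
$$\mathbb E\sum_{t=1}^Th_t(x_t,c_t')^2\le\frac3{2\kappa}+4\kappa T+\mathbb E\sum_{t=1}^T\Big(\langle z_t',\Omega_tz_t'\rangle-\frac{\|\Omega_tz_t\|^2}{24\kappa}\Big).$$

The proof is in Appendix A. To state the characterization, define the *hiding modulus* of the class $\mathcal E$:
$$\omega(\eta)=\sup\big\{\mathbb E_Qh:\ (P,\mathcal U,P^*)\in\mathcal E,\ Q\in\mathcal U,\ \|h\|_{\mathcal H_C}\le1,\ \|h\|_{L^2(P^*)}\le\eta\big\}.$$

**Theorem 2.** *There is $a>0$, depending only on $(\mathcal X,k_X)$, such that for every context kernel and every environment class,*
$$\frac a4\,T\,\omega(T^{-1/2})\ \le\ R_T^*\ \le\ 12\sqrt D\;T\,\omega(T^{-1/4})+6\sqrt{DT}.$$
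*Algorithm 1 with $c_t'=c_t$ attains the upper bound. In particular, $R_T^*=o(T)$ if and only if $\omega(\eta)\to0$ as $\eta\to0$.*

The proof is in Appendix B.1. Coverage is one sufficient condition: if $\chi^2(Q\|P^*)\le\rho$ for all $Q\in\mathcal U$, then $\omega(\eta)\le\sqrt{1+\rho}\,\eta$. For MMD balls with $k_M=k_C$ we have $\omega(\eta)\le\eta+2\epsilon$, which corresponds to the known linear term.

For MMD and Wasserstein balls, a linear term is unavoidable in the SE model for *every* reference and positive radius. Indeed, finitely supported distributions are weakly dense, so the interior of the ball contains such a $P^*$. The ball then contains a mixture of $P^*$ with a point mass outside its support. Some $h\in\mathcal H_C$ vanishes on the support and is positive at that point, so $\omega(0)>0$.

### 3.2 Log-Concave DRBO

In a $\chi^2$-ball, the environment can condition the reference on any event of probability $1/(1+\rho)$, and it can change this event in response to the learner. Our main result shows that this does not prevent learning.

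**Theorem 3.** *Consider the SE model with log-concave references $P_t$.*

*(a) Suppose each $\mathcal U_t$ is a subset of the $\chi^2$-ball around $P_t$. For every $\delta>0$, Algorithm 1 with independent probes $c_t'\sim P_t$ achieves*
$$R_T\le C\sqrt D\;T^{5/6+\delta},$$
*where $C$ depends only on $\delta$, $\rho$ and $\ell$.*

*(b) For $\chi^2$-balls and for capped MMD balls, with any fixed $\rho,\epsilon>0$ and in every dimension $d\ge1$,*
$$R_T^*\ge T^{5/6-o(1)} .$$
*This holds even if the reference and the sampling distribution do not change with $t$.*

The full proof is in Appendix B.2. The exponent comes from the function $c^m/\sqrt{m!}$ on $[0,1]$, with reference density proportional to $e^{-mc}$. The environment can confine the data to $c=O(1/m)$, where the function has size $m^{-3m/2}$ up to exponential factors. Its reference mean has size $m^{-m/2}$. Hence $\omega(\eta)\ge\eta^{1/3+o(1)}$, and Theorem 2 gives (b).

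This example is extremal in every dimension, but Theorem 2 would turn that fact into an upper bound of only $T^{11/12+o(1)}$. To close the gap, we prove the transfer inequality for Hilbert-space-valued functions and apply it to the spectral projections of $\Omega_t$. This gives
$$\mathbb E_{P_t}\langle z,\Omega_tz\rangle\le C\big(\mathbb E_{P_t^*}\|\Omega_tz\|^2\big)^{\theta}\qquad\text{for every }\theta\in(0,1/3),$$
which is the comparison that Lemma 1 needs.

With a simulator, the regret in fixed dimension is $\sqrt T$ up to logarithms (Kirschner et al., 2020, Theorem 5). Losing control of the context therefore costs a factor $T^{1/3+o(1)}$. The exponent $5/6$ persists for all Rényi orders above one, and jumps at order one.

**Corollary 4.** *Consider the SE model with log-concave references and a fixed action set. Uniformly in $d$, Rényi balls of fixed order $q>1$ have $R_T^*=T^{5/6+o(1)}$, and the balls $\{Q:\mathrm{KL}(Q\|P_t)\le\rho\}$ have*
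$$R_T^*=T\exp\big(-\Theta(\sqrt{\log T\log\log T})\big).$$

Kirschner et al. also asked for a tractable method for continuous contexts. For capped MMD balls, sampling from the reference suffices.

**Proposition 5.** *Let $V(g;P)$ be the infimum of $\mathbb E_Qg$ over the capped MMD ball around $P$. If $\hat P$ is the empirical distribution of $n$ samples from $P$, then for an absolute constant $C$,*
$$\mathbb E\sup_{\|g\|_{\mathcal H_C}\le1}|V(g;\hat P)-V(g;P)|\le C(1+\rho)(1+1/\epsilon)/\sqrt n .$$

The two proofs are in Appendices B.3 and B.4. For fixed $\rho$ and $\epsilon$, Step 1 of the algorithm thus solves one convex program with $O(T)$ variables per action. Step 2 is a convex program with $|\mathcal X|$ variables.

The projection in Step 5 stays on the span of $(1,0)$ and the features used so far. This is because compression to that span preserves $\mathcal Z$ and does not increase the distance to $Z_t-G_t$. Step 5 is therefore a semidefinite program over matrices of order at most $2t+1$. The context space is accessed only through samples and kernel evaluations.

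### 3.3 High-Dimensional DRBO

The SE kernel is analytic. A Matérn RKHS instead contains smooth bumps with arbitrarily small support. If the reference has a density, the environment can hide such a bump within a $\chi^2$-ball, so $\omega(0)>0$. In high dimension, however, functions that can be hidden have very little effect.

**Theorem 6.** *Let $\mathcal C=\mathbb R^d$ and $k_C(c,c')=\int e^{-s|c-c'|^2/2}\,d\mu(s)$ for a probability measure $\mu$ on $[0,\infty)$. Suppose each $P_t$ is log-concave with covariance a positive multiple of the identity, and $\mathcal U_t$ is a subset of the $\chi^2$-ball around $P_t$. For $0<\delta\le1/20$, Algorithm 1 with $c'_t=c_t$ achieves*
$$R_T\le C\sqrt D\,\big(T^{3/4+2\delta}+T\exp(-d^{\delta}/2)\big),$$
*where $C$ depends only on $\delta$ and $\rho$.*

The proof is in Appendix B.5. The theorem covers all Matérn, Laplace and rational quadratic kernels, at every lengthscale. The linear term is negligible once $d\ge(\log T)^{1/\delta}$. For comparison, $T^{3/4}$ is the dimension-free rate of ordinary, non-robust linear contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020).

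### 3.4 Smoothed DRBO

We return to uncapped MMD balls, where the obstruction was a finitely supported $P^*$. Excluding concentrated sampling distributions is enough, and the original algorithm then needs no change. That algorithm maximizes $\inf_{Q\in\mathcal U_t}\mathbb E_Q[\mathrm{ucb}_t(x,c)]$ for the usual kernel upper confidence bound.

Following the smoothed analysis of online learning (Haghtalab et al., 2021), call the environment *$\alpha$-smooth* if each $P_t^*$ has density at most $1/\alpha$ with respect to the uniform distribution on $\mathcal C$. Such an environment may stay in one small ball forever.

**Theorem 7.** *Consider the SE model with $\mathcal X$, $d$ and $\alpha\in(0,1)$ fixed, where $\mathcal C$ has non-empty interior. For arbitrary uncertainty sets and any $\alpha$-smooth environment, the algorithm of Kirschner et al. (2020) with confidence level $1-1/T$ satisfies*
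$$R_T\le\sqrt T\,\exp\Big(\big(\operatorname{arcosh}(2d/\alpha-1)+o(1)\big)\frac{\log T}{\log\log T}\Big).$$
*For $d=1$ and MMD balls of any fixed positive radius, the same expression is a lower bound on $R_T^*$.*

The proof is in Appendix B.6. Here the regret is $T^{1/2+o(1)}$, but missing coverage still costs more than every power of $\log T$.

## 4 Conclusion

Sublinear robust regret is possible exactly when the hiding modulus tends to zero. This can happen without coverage, because the kernel is analytic or, up to a very small remainder, because the dimension is large. The choice of uncertainty set then decides between the three regimes of Table 1.

The results concern rates. The constants are large, the $o(1)$ terms decay slowly, and the extrapolation relies on a correctly specified kernel. We do not claim that the dependence on $d$ in Theorem 6 is sharp. For general kernels, the exact rate between the two bounds of Theorem 2 remains open.

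## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Bogunovic, I., Scarlett, J., Jegelka, S. and Cevher, V. (2018). Adversarially robust optimization with Gaussian processes. *NeurIPS*.
- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Foster, D., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gromov, M. and Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
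- Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Husain, H., Nguyen, V. and van den Hengel, A. (2023). Distributionally robust Bayesian optimization with $\varphi$-divergences. *NeurIPS*.
- Inatsu, Y., Takeno, S., Karasuyama, M. and Takeuchi, I. (2022). Bayesian optimization for distributionally robust chance-constrained problem. *ICML*.
- Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv preprint.
- Kirschner, J., Bogunovic, I., Jegelka, S. and Krause, A. (2020). Distributionally robust Bayesian optimization. *AISTATS*; arXiv:2002.09038.
- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Krause, A. and Ong, C. S. (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- Lu, M., Zhong, H., Zhang, T. and Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection. *NeurIPS*.
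- Ma, C., Pathak, R. and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*
- Micheli, F., Balta, E., Tsiamis, A. and Lygeros, J. (2025). Wasserstein distributionally robust Bayesian optimization with continuous context. arXiv:2503.20341.
- Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *St. Petersburg Math. J.*; arXiv:math/0108212.
- Nguyen, T., Gupta, S., Ha, H., Rana, S. and Venkatesh, S. (2020). Distributionally robust Bayesian quadrature optimization. *AISTATS*.
- Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*
- Ramazyan, T. and Derkach, D. (2026). Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565.
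- Remez, E. (1936). Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Tay, S., Foo, C. S., Urano, D., Leong, R. and Low, B. K. H. (2022). Efficient distributionally robust Bayesian optimization with worst-case sensitivity. *ICML*.
- Wei, J., Zampetakis, M. and Sous, J. (2026). Extrapolation across phase transitions with polynomial and kernel regression. arXiv:2611.38278.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Lifted RKHS Regression

We prove Lemma 1. Drop the index $t$, and let $\mathbb E_\xi$ average over the current noise only.

With $r=y-\langle\hat f,z\rangle$, the block form (1) gives $Zv=(r,\ r\hat f-\Omega z)$. The vector $w$ is orthogonal to $(1,\hat f)$, so $\langle w,Zv\rangle=\|\Omega z\|^2$. Also $Z^*v=\xi\,(1,f)$, and $w$ does not depend on $\xi$, so $\mathbb E_\xi\langle w,Z^*v\rangle=0$. For the probe,
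$$\langle v',Zv'\rangle=\langle z',\Omega z'\rangle,\qquad\langle v',Z^*v'\rangle=\langle h,z'\rangle^2 .$$
Therefore
$$\mathbb E_\xi\langle G,Z-Z^*\rangle=\tfrac1{12}\|\Omega z\|^2+\kappa\big(\langle h,z'\rangle^2-\langle z',\Omega z'\rangle\big).$$

Next, $\|w\|^2\le2\|\Omega z\|^2$, $\ \mathbb E_\xi\|v\|^2\le3$ and $\|v'\|^2\le2$. Hence
$$\mathbb E_\xi\|G\|^2\le\tfrac2{144}\|w\|^2\,\mathbb E_\xi\|v\|^2+2\kappa^2\|v'\|^4\le\tfrac1{12}\|\Omega z\|^2+8\kappa^2 .$$
Projection onto $\mathcal Z$ does not increase the distance to $Z^*$, so
$$\mathbb E_\xi\|Z_{t+1}-Z^*\|^2\le\|Z_t-Z^*\|^2-\tfrac1{12}\|\Omega z\|^2-2\kappa\big(\langle h,z'\rangle^2-\langle z',\Omega z'\rangle\big)+8\kappa^2 .$$
Take expectations, sum over $t$, use $\|Z_1-Z^*\|^2=2\|f\|^2+\|f\|^4\le3$, and divide by $2\kappa$. ∎

## B Proofs

### B.1 Proof of Theorem 2

Let $N_t(x)=\sup_{Q\in\mathcal U_t}|\mathbb E_Qh_t(x,c)|$. This function is determined before $x_t$ is drawn.

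**Lemma 8.** *If $\mathbb E\sum_tN_t(x_t)^2\le S$ and $\tau=\sqrt{(S+4)/(4DT)}$, then $R_T\le3\sqrt{DT(S+4)}$.*

*Proof.* Put $p=p_t$ and $L(x)=\langle\phi_X(x),(\Sigma_p+I/T)^{-1}\phi_X(x)\rangle$. First-order optimality gives, for all $x$,
$$\hat V_t(x)-\langle p,\hat V_t\rangle\le\tau\big(\langle p,L\rangle-L(x)\big).\tag{2}$$

We have $\langle p,L\rangle=\operatorname{tr}\Sigma_p(\Sigma_p+I/T)^{-1}\le|\mathcal X|$. To compare it with $\gamma^X_T$, let $\varphi_1,\dots,\varphi_T$ be the features of independent draws from $p$, and put
$$s_j=\Big\langle\varphi_j,\Big(I+\sum_{i<j}\varphi_i\otimes\varphi_i\Big)^{-1}\varphi_j\Big\rangle\le1.$$
Operator convexity of the inverse gives $\mathbb Es_j\ge\langle p,L\rangle/T$. Also $\sum_js_j\le2\sum_j\log(1+s_j)\le2\gamma_T^X$. Thus $\langle p,L\rangle\le D$.

For fixed $Q$, the function $u(x)=\mathbb E_Qh_t(x,c)$ has norm at most 2 in $\mathcal H_X$. By Cauchy–Schwarz, $u(x)^2\le L(x)(\langle p,u^2\rangle+4/T)$. Taking the supremum over $Q$ and using the AM–GM inequality,
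$$N_t(x)\le\tau L(x)+\frac{\langle p,N_t^2\rangle+4/T}{4\tau}.\tag{3}$$

If $\zeta_t$ is the maximal error in Step 1, then $|\hat V_t-V_t|\le N_t+\zeta_t$. Combining this with (2) and (3),
$$\max_xV_t(x)-\langle p,V_t\rangle\le\tau D+\frac{\langle p,N_t^2\rangle+4/T}{4\tau}+\langle p,N_t\rangle+2\zeta_t .$$
Summing expectations gives $R_T\le\tau DT+(S+4)/(4\tau)+\sqrt{TS}+2\sqrt T$, which implies the claim. ∎

**Upper bound.** Take $c_t'=c_t$ and $\kappa=T^{-1/2}$. Since
$$\langle z,\Omega z\rangle\le\|\Omega z\|\le6\kappa+\|\Omega z\|^2/(24\kappa),$$
Lemma 1 gives $\mathbb E\sum_th_t(x_t,c_t)^2\le12\sqrt T$.

The function $h_t(x_t,\cdot)$ has norm at most 2 in $\mathcal H_C$. Rescaling it and its negative to fit the definition of $\omega(\eta)$ gives
$$N_t(x_t)\le\omega(\eta)\max\big\{2,\ \|h_t(x_t,\cdot)\|_{L^2(P_t^*)}/\eta\big\}.$$
With $\eta=T^{-1/4}$, Lemma 8 applies with $S=16T\omega(\eta)^2$ and yields the bound.

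**Lower bound.** Fix an action $x^\circ$. Choose $a\in(0,1]$ such that $u_1=a\mathbf 1\{x=x^\circ\}$ and $u_2=a\mathbf 1\{x\ne x^\circ\}$ have norm at most one in $\mathcal H_X$.

Take any triple in $\mathcal E$ and any $h$ that is feasible for $\omega(T^{-1/2})$ with $\Delta:=\sup_{Q\in\mathcal U}\mathbb E_Qh>0$. Let the environment repeat this triple, and consider the rewards $f_i(x,c)=-u_i(x)h(c)$. Under $f_i$, action $x$ has regret $\Delta u_i(x)$.

Since $|f_1-f_2|=a|h|$, the two laws of the history have KL divergence $Ta^2\|h\|_{L^2(P^*)}^2/2\le1/2$. By Pinsker's inequality, $\mathbb P_1(x_t=x^\circ)+\mathbb P_2(x_t\ne x^\circ)\ge1/2$ for every $t$. One of the two regrets is therefore at least $a\Delta T/4$. Take the supremum over triples and $h$. ∎

### B.2 Proof of Theorem 3

We use the following result of Nazarov et al. (2003, §1). Let $P$ be a log-concave probability measure on a convex set $F$, let $E\subset F$ be closed, and let $\lambda>1$. Let $E_\lambda$ consist of the points $c\in E$ such that $|E\cap J|\ge(1-1/\lambda)|J|$ for every segment $J\subset F$ containing $c$. Then
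$$P(E_\lambda)\le P(E)^\lambda.\tag{4}$$
We take $F$ to be the support of $P$, viewed in its affine hull. The next lemma is their comparison argument for polynomials, with an interpolation remainder added.

**Lemma 9.** *Let $g$ be a smooth map from $\mathcal C$ to a Hilbert space, and let $m\ge1$. Suppose $\|g^{(m)}\|\le m!\,r$ along every segment in $\mathcal C$, parametrized affinely by $[0,1]$. Then for log-concave $P$, $\eta>0$ and $\lambda>1$,*
$$P\big(\|g\|>(2e\lambda)^m\eta+r\big)\le P\big(\|g\|\ge\eta\big)^\lambda .$$

*Proof.* Suppose $\|g\|\le\eta$ on a fraction at least $1/\lambda$ of some segment. Taking quantiles of this closed set gives nodes $s_1<\dots<s_m$ in it with $|s_i-s_j|\ge|i-j|/(\lambda m)$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{j=1}^m\frac{(\lambda m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(2\lambda m)^{m-1}}{(m-1)!}\le(2e\lambda)^m .$$
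For a unit vector $u$, the interpolation remainder of $\langle u,g\rangle$ is at most $r$. Hence $\|g\|\le(2e\lambda)^m\eta+r$ on the whole segment.

Every point where this bound fails therefore lies in $E_\lambda$ for $E=\{\|g\|\ge\eta\}$. Apply (4). ∎

In the SE model, call $g$ *admissible* if $g(c)=A\phi_C(c)$ for a linear map $A$ of operator norm at most one. Examples are the functions in the unit ball of $\mathcal H_C$, and $Bz(x,\cdot)$ for a contraction $B$.

Differentiating the kernel shows that the $m$-th derivative of $\phi_C$ in a unit direction has squared norm $(2m-1)!!\,\ell^{-2m}\le2^mm!\,\ell^{-2m}$. So an admissible $g$ has $\|g\|\le1$ and satisfies Lemma 9 with
$$r=r_m:=(\sqrt2/\ell)^m/\sqrt{m!}\,.$$

For $Q$ in the $\chi^2$-ball around $P$, Cauchy–Schwarz gives
$$|\mathbb E_Qh|\le\sqrt{1+\rho}\,\|h\|_{L^2(P)},\qquad P(E)\ge Q(E)^2/(1+\rho).\tag{5}$$

**Lemma 10.** *Let $0<\theta<1/3$. There is $C=C(\theta,\rho,\ell)$ such that for log-concave $P$, any $P^*$ in the $\chi^2$-ball around $P$, and admissible $g$,*
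$$\mathbb E_P\|g\|^2\le C\big(\mathbb E_{P^*}\|g\|^2\big)^\theta .$$

*Proof.* Let $\eta>0$ satisfy $\eta^2\ge2\mathbb E_{P^*}\|g\|^2$. It suffices to show $\mathbb E_P\|g\|^2\le C\eta^{2\theta}$. Since $\|g\|\le1$, we may assume that $\eta$ is small.

By Markov's inequality and (5), $P(\|g\|<\eta)\ge\pi_0:=1/(4(1+\rho))$. Put
$$\Lambda=\log(1/\eta),\qquad\lambda=\Lambda/\pi_0,\qquad m=\lceil2\Lambda/(3\log\Lambda)\rceil .$$
As $\eta\to0$, we have $(2e\lambda)^m=\eta^{-2/3+o(1)}$ and $r_m=\eta^{1/3+o(1)}$, with error terms that depend only on $\rho$ and $\ell$. By Lemma 9, $\|g\|\le\eta^{1/3-o(1)}$ outside an event of $P$-probability at most $(1-\pi_0)^\lambda\le\eta$. Thus $\mathbb E_P\|g\|^2\le\eta^{2/3-o(1)}+\eta$. ∎

**Part (a).** We may assume $\delta<1/6$, and we put $\theta=1/3-2\delta$. Condition on everything up to the choice of $P_t^*$. Write $z=z(x_t,c)$ and $u=\mathbb E_{P_t^*}\|\Omega_tz\|^2$.

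Let $\Pi_s$ project onto the eigenspaces of $\Omega_t$ with eigenvalue above $s$. Since $0\preceq\Omega_t\preceq I$, we have $\Omega_t=\int_0^1\Pi_s\,ds$ and $\|\Pi_sz\|\le\|\Omega_tz\|/s$. Each map $c\mapsto\Pi_sz$ is admissible, so Lemma 10 gives
$$\mathbb E_{P_t}\langle z,\Omega_tz\rangle=\int_0^1\mathbb E_{P_t}\|\Pi_sz\|^2\,ds\le C\int_0^1(u/s^2)^\theta\,ds\le3Cu^\theta .$$
The conditional mean of the $t$-th summand on the right of Lemma 1 is therefore at most
$$\sup_{u\ge0}\Big(3Cu^\theta-\frac u{24\kappa}\Big)=C'\kappa^{\theta/(1-\theta)} .$$
With $\kappa=T^{\theta-1}$, Lemma 1 yields
$$\mathbb E\sum_t\|h_t(x_t,\cdot)\|_{L^2(P_t)}^2\le\tfrac32T^{1-\theta}+4T^\theta+C'T^{1-\theta}\le C''T^{1-\theta}.\tag{6}$$
By (5), Lemma 8 applies with $S=(1+\rho)C''T^{1-\theta}$. It gives $R_T=O(\sqrt D\,T^{1-\theta/2})$, and $1-\theta/2=5/6+\delta$.

**Part (b).** Choose coordinates in which $\mathcal C$ contains the segment $[0,1]$ of the first axis. Let $P$ have density proportional to $e^{-\lambda c_1}$ on this segment, and let $P^*$ be $P$ conditioned on $[0,b/\lambda]$, where $\lambda\ge b\ge1$. Then
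$$dP^*/dP\le(1-e^{-b})^{-1},\qquad\mathrm{MMD}(P^*,P)\le2e^{-b}.$$
Fix $b$ large enough that $P^*$ lies in the uncertainty set.

The power series of $e^{\langle c,c'\rangle/\ell^2}$ shows that
$$g_m(c)=e^{-|c|^2/2\ell^2}(c_1/\ell)^m/\sqrt{m!}$$
has norm at most one in $\mathcal H_C$. It is non-negative on the segment, and
$$\|g_m\|_{L^2(P^*)}\le\frac{(b/\lambda\ell)^m}{\sqrt{m!}},\qquad\min_{[1/2,1]}g_m\ge\frac{e^{-1/2\ell^2}}{(2\ell)^m\sqrt{m!}},\qquad P([\tfrac12,1])=\frac1{1+e^{\lambda/2}}\ge e^{-\lambda}.\tag{7}$$

Take $\lambda=m$. The first bound is then $m^{-(3/2+o(1))m}$, and the other two give $\mathbb E_Pg_m\ge m^{-(1/2+o(1))m}$. The least $m\ge b$ for which the first bound is at most $T^{-1/2}$ has $m\log m=(1/3+o(1))\log T$. Since $P$ belongs to the uncertainty set, $\omega(T^{-1/2})\ge T^{-1/6-o(1)}$. The lower bound of Theorem 2, whose proof repeats a single triple, completes the argument. ∎

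### B.3 Proof of Corollary 4

Throughout, $\Lambda=\log(1/\eta)$ and $\eta$ is small.

**Rényi balls.** The lower bound above applies unchanged. For $q\ge2$, the ball lies in a $\chi^2$-ball. Let $1<q<2$ and $q'=q/(q-1)$. Hölder's inequality replaces (5) by $|\mathbb E_Qh|\le(1+\rho)^{1/q}\|h\|_{L^{q'}(P)}$. So Lemma 10 and (6) hold with a different $\pi_0$.

It remains to compare $L^{q'}(P)$ with $L^2(P)$. Let $h$ be admissible with $\|h\|_{L^2(P)}\le\eta$, and fix $\delta\in(0,1/6)$. Then $P(|h|\ge\eta^{1-\delta})\le\eta^{2\delta}$. Apply Lemma 9 at level $\eta^{1-\delta}$, with $\lambda=q'/(2\delta)$ and $m=\lceil2\Lambda/\log\Lambda\rceil$. It gives $|h|\le\eta^{1-\delta-o(1)}$ outside an event of probability at most $\eta^{q'}$. Hence
$$\|h\|_{L^{q'}(P)}\le C\|h\|_{L^2(P)}^{1-2\delta}.$$
Apply this to $h_t(x_t,\cdot)/2$. By (6) and Jensen's inequality, Lemma 8 holds with $S=O(T^{1-\theta(1-2\delta)})$. Let $\delta\to0$ and $\theta\to1/3$.

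**KL balls.** Put $M=\sqrt{\Lambda\log\Lambda}$ and $\lambda=e^M$. By Theorem 2, it suffices to show $\log(1/\omega(\eta))=\Theta(M)$.

For $Q$ in the ball, data processing gives $Q(E)\log(1/P(E))\le\rho+\log2$. If $h$ is feasible for $\omega(\eta)$, then $P^*(|h|<2\eta)\ge3/4$, and so $P(|h|<2\eta)\ge\pi_1$ for some $\pi_1(\rho)>0$. Lemma 9 and the same inequality give
$$\mathbb E_Qh\le2\eta(2e\lambda)^m+r_m+\frac{\rho+\log2}{\pi_1\lambda}.$$
For $m=\lfloor\Lambda/(2M)\rfloor$, all three terms are at most $e^{-M/10}$.

Conversely, use the construction (7) with $m=\lceil2\Lambda/M\rceil$, so that $\|g_m\|_{L^2(P^*)}\le\eta$. By convexity of the divergence,
$$Q=(1-\rho/\lambda)P+(\rho/\lambda)\,P(\,\cdot\mid[\tfrac12,1])$$
lies in the ball. It satisfies $\mathbb E_Qg_m\ge(\rho/\lambda)m^{-m}=e^{-O(M)}$. ∎

### B.4 Proof of Proposition 5

Put $\Psi=(1,\phi_C,\phi_M)$ and $K_P=\{\mathbb E_P[w\Psi]:0\le w\le1+\rho\}$. We claim that for every $P$,
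$$V(g;P)=\inf_{u\in K_P}\Big\{\langle g,u_2\rangle+(1+2/\epsilon)\Big(|u_1-1|+\big(\|u_3-\mathbb E_P\phi_M\|-\epsilon\big)_+\Big)\Big\}.\tag{8}$$
Feasible densities have no penalty, so the right side is at most the left.

Conversely, take any $w$. Scaling it down, or moving it toward the constant $1+\rho$, gives a probability density within the cap at $L^1(P)$-distance $|u_1-1|$. This changes both $\langle g,u_2\rangle$ and $u_3$ by at most $|u_1-1|$. If the MMD now exceeds $\epsilon$ by $s$, mixing in $P$ with weight $s/(\epsilon+s)$ restores feasibility at cost at most $2s/\epsilon$. This proves (8).

The convex set $K_P$ has support function $v\mapsto(1+\rho)\mathbb E_P\langle v,\Psi\rangle_+$. The Hausdorff distance between $K_P$ and $K_{\hat P}$ is the supremum over unit $v$ of the absolute difference of their support functions. By symmetrization, contraction and $\|\Psi\|^2\le3$, its expectation is at most $4(1+\rho)\sqrt{3/n}$.

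Also $\mathbb E\|\mathbb E_{\hat P}\phi_M-\mathbb E_P\phi_M\|\le n^{-1/2}$. The objective in (8) is $O(1+1/\epsilon)$-Lipschitz in $u$ and in $\mathbb E_P\phi_M$, uniformly in $g$. The claim follows. ∎

### B.5 Proof of Theorem 6

By Theorem 2 and monotonicity of $\omega$, it suffices to prove
$$\omega(\eta)\le C\eta^{1-6\delta}\qquad\text{for }\eta\ge\exp(-d^\delta).\tag{9}$$
Since $\omega\le1$, we may assume that $d$ is large in terms of $\delta$ and $\rho$, and that $\Lambda=\log(1/\eta)\in[2,d^\delta]$. Rescale so that the reference $P$ has identity covariance, which changes only $\mu$.

We use two known facts. First, $\operatorname{Var}_P\varphi\le C_P\,\mathbb E_P|\nabla\varphi|^2$ with $C_P\le C\log d$ (Klartag, 2023). Second, this Poincaré inequality implies
$$P(|\varphi-\mathbb E_P\varphi|\ge s)\le Ce^{-s/(C\sqrt{C_P})}$$
for 1-Lipschitz $\varphi$ (Gromov and Milman, 1983).

**Polynomial approximation.** Put $m=\lceil5\Lambda/\log d\rceil\le d^\delta$. We claim that every $h$ in the unit ball of $\mathcal H_C$ is within $2\eta$, in $L^2(P)$, of a polynomial of degree less than $m$.

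By duality, the worst squared distance equals
$$\Gamma(k_C)=\sup_\psi\iint k_C(c,c')\psi(c)\psi(c')\,dP(c)\,dP(c'),$$
where $\psi$ ranges over unit vectors of $L^2(P)$ orthogonal to these polynomials. The double integral is linear in the kernel. It therefore suffices to bound $\Gamma$ for the kernels $e^{-u|c-c'|^2/2d}$, uniformly in $u\ge0$.

*Case $u\ge16\Lambda$.* For fixed $c$, the function $\varphi=|\cdot-c|$ has $\mathbb E_P\varphi^2\ge d$. Hence $\mathbb E_P\varphi\ge\sqrt{d-C_P}\ge\frac34\sqrt d$. The Schur test and concentration give
$$\Gamma\le\sup_c\mathbb E_Pe^{-u\varphi^2/2d}\le e^{-u/8}+\sup_cP(\varphi\le\sqrt d/2)\le\eta^2+Ce^{-\sqrt d/(4C\sqrt{C_P})}\le2\eta^2 .$$

*Case $u<16\Lambda$.* A function in the unit ball of this kernel has the form $h(c)=\mathbb E[\tilde h(W)e^{i\langle W,c\rangle}]$, with $W\sim\mathcal N(0,\frac udI)$ and $\mathbb E|\tilde h(W)|^2\le1$. Let $W'$ be an independent copy of $W$. By Cauchy–Schwarz, the Frobenius norm of the $m$-th derivative satisfies
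$$|\nabla^mh(c)|^2\le\big(\mathbb E\langle W,W'\rangle^{2m}\big)^{1/2}=\Big(\frac ud\Big)^m\Big((2m-1)!!\prod_{j=0}^{m-1}(d+2j)\Big)^{1/2}\le\big(u\sqrt{6m/d}\big)^m .$$
Choose a polynomial $p$ of degree less than $m$ such that all partial derivatives of $h-p$ of order less than $m$ have mean zero. This is a triangular linear system. Applying the Poincaré inequality $m$ times gives
$$\|h-p\|_{L^2(P)}^2\le\big(16\,C_P\Lambda\sqrt{6m/d}\big)^m\le d^{-2m/5}\le\eta^2,$$
where we used $3\delta/2<1/10$. The claim follows.

**Transfer.** Let $h$ be feasible for $\omega(\eta)$, let $p$ be its approximation, and put $\pi_0=1/(4(1+\rho))$. Markov's inequality and (5) give
$$P(|h|<2\eta)\ge2\pi_0,\qquad P(|h-p|>2\eta/\sqrt{\pi_0})\le\pi_0.$$
So $P(|p|<4\eta/\sqrt{\pi_0})\ge\pi_0$.

Apply Lemma 9 to $p$ with $r=0$ and $\lambda=2\Lambda/\pi_0$. Outside an event of probability at most $\eta^2$, we have $|p|\le4(2e\lambda)^m\eta/\sqrt{\pi_0}$. Using $|h|\le1$ on that event,
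$$\|h\|_{L^2(P)}\le3\eta+4(2e\lambda)^m\eta/\sqrt{\pi_0}.$$
For large $d$ we have $\log(2e\lambda)\le1.1\,\delta\log d$. Hence $(2e\lambda)^m\le2e\lambda\,e^{5.5\delta\Lambda}\le C\eta^{-6\delta}$. Together with (5), this proves (9). ∎

### B.6 Proof of Theorem 7

Let $\mathsf T_m$ be the Chebyshev polynomial, so that $\mathsf T_m(s)=\cosh(m\operatorname{arcosh}s)$ for $s\ge1$. Remez's inequality (Remez, 1936) concerns a polynomial of degree at most $m$ that is bounded by one on a fraction $s$ of an interval. It states that the polynomial is bounded by $\mathsf T_m(2/s-1)$ on the whole interval. Put $A=\operatorname{arcosh}(2d/\alpha-1)$.

**Upper bound.** Let $m$ be the least integer with $r_m\le T^{-1/2}$, so that $m=(1+o(1))\log T/\log\log T$. Let $g$ be admissible, let $P^*$ be $\alpha$-smooth, and put
$$\eta=(\mathbb E_{P^*}\|g\|^2)^{1/2}+T^{-1/2}.$$
The set $E=\{\|g\|\le\sqrt m\,\eta\}$ has $P^*$-probability at least $1-1/m$. It therefore occupies a fraction at least $\alpha(1-1/m)$ of the volume of $\mathcal C$.

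As in Brudnyi and Ganzburg (1973), fix $c\in\mathcal C$ and let $J_u$ be the maximal segment in $\mathcal C$ from $c$ in direction $u$. In polar coordinates,
$$\operatorname{vol}E\le\int|J_u|^{d-1}|E\cap J_u|\,du,\qquad\operatorname{vol}\mathcal C=\frac1d\int|J_u|^d\,du.$$
So $E$ occupies a fraction at least $\alpha(1-1/m)/d$ of some $J_u$. On this segment, the inner product of $g$ with any unit vector is within $r_m\le\eta$ of its Taylor polynomial of degree $m-1$. Remez's inequality gives
$$\sup_c\|g(c)\|\le e^{(A+o(1))m}\,\eta.\tag{10}$$

The posterior standard deviation is
$$\sigma_t(x,c)=\Big\|\Big(I+\sum_{s<t}z_s\otimes z_s\Big)^{-1/2}z(x,c)\Big\|,$$
which is the norm of an admissible map. By Lemma 1 of Kirschner et al. (2020), with probability at least $1-1/T$ we have $0\le\mathrm{ucb}_t-f\le2\beta\sigma_t$ everywhere and for all $t\le T$, where $\beta=1+\sqrt{\gamma_T+2\log T}$. On this event, the regret at step $t$ is at most
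$$\inf_{Q\in\mathcal U_t}\mathbb E_Q[\mathrm{ucb}_t(x_t,c)]-V_t(x_t)\le2\beta\sup_c\sigma_t(x_t,c).$$
Apply (10), Cauchy–Schwarz and $\sum_t\sigma_t(x_t,c_t)^2\le2\gamma_T$ to obtain
$$R_T\le2\beta\,e^{(A+o(1))m}\big(\sqrt{2T\gamma_T}+\sqrt T\big)+2 .$$
For fixed $\mathcal X$ and $d$, the information gain $\gamma_T$ is polylogarithmic (Srinivas et al., 2010; Krause and Ong, 2011). It is absorbed in $e^{o(m)}$.

**Lower bound.** Let $\mathcal C=[0,1]$ and let $P=P^*$ be uniform on $[0,\alpha]$. The MMD ball contains $Q=(1-s)P+s\delta_1$ for $s=\min\{1,\epsilon/2\}$. Put
$$h(c)=T^{-1/2}e^{-c^2/2\ell^2}\,\mathsf T_m(2c/\alpha-1).$$
The monomial coefficients of the polynomial factor have absolute sum at most $C^m$. Expanding $h$ in the functions $g_j$ of Appendix B.2 gives $\|h\|_{\mathcal H_C}\le T^{-1/2}C_1^m\sqrt{m!}$. This is at most one for some $m=(1-o(1))\log T/\log\log T$.

On $[0,\alpha]$ we have $|h|\le T^{-1/2}$. Hence
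$$\omega(T^{-1/2})\ge\mathbb E_Qh\ge T^{-1/2}\big(\tfrac s2\,e^{-1/2\ell^2}e^{Am}-1\big),$$
and Theorem 2 gives the claim. ∎
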